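\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Kk}{\mathbb K}

\title{How Many Rounds of Optimization Does a Reverse Sampler Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The reverse sampler computes a likelihood-free posterior for $K$ parameters from $L\ge K$ statistics by fixing the simulation seed and optimizing over the parameters. This paper determines what can be achieved with $N$ simulator calls made in only $R$ sequential rounds. The simulators are uniformly one-to-one, have $r\ge2$ bounded derivatives in the parameters, and have a smooth likelihood. Algorithms may reuse a seed but cannot look inside it. For every $R$ we find the minimax error for a smooth posterior expectation up to constants, apart from a logarithmic factor at no more than one value of $R$. When $L=K$, the root-$N$ rate is attainable if $r^R>1+K/2$ and unattainable if $r^R<1+K/2$. When $L>K$, no fixed number of rounds gives the rate of an $(L-K)$-dimensional smoothing problem. That rate is attainable if and only if $R\ge\log\log N/\log(rL/K)-O(1)$. The factor $L/K$ comes from abandoning seeds during the optimization: for fixed $R\ge2$, allotting calls to seeds in advance loses a power of $N$. The lower bounds hold even if every call returns exact derivatives in the parameters.
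\end{abstract}

\section{Introduction}

Many structural models are easy to simulate even though their likelihood cannot be evaluated. Bayesian inference on the $K$ parameters $\theta$ of such a model is usually based on $L\ge K$ auxiliary statistics $\hat\psi$. Approximate Bayesian Computation (ABC) draws $\theta$ from the prior, simulates the statistics, and keeps $\theta$ if they fall within $\delta$ of $\hat\psi$. This is kernel smoothing in $L$ dimensions. With $N$ simulations and the best $\delta$, the root mean squared error of a posterior mean is of order $N^{-2/(4+L)}$ \citep{bvw}.

The reverse sampler (RS) of \citet{fn}, found independently by \citet{mw}, fixes the shocks and chooses $\theta$ to bring the simulated statistics as close as possible to $\hat\psi$. It then weights the solutions using the prior and the Jacobian. Forneron and Ng show that no smoothing is needed when $L=K$, and argue that it is needed in only $L-K$ dimensions when $L>K$. This comparison takes the optimization problems as solved. They point out that draws must be traded against iterations of the optimizer, but do not quantify the trade-off. Later work has made the method more robust \citep{ig} and has vectorized it \citep{gdg}. Simulations within an iteration can run in parallel, whereas successive iterations must wait for one another. We know of no earlier bound on how many are needed.

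This paper determines the trade-off. An algorithm makes $N$ simulator calls in $R$ rounds and may reuse seeds in any way. We assume that the simulator is uniformly one-to-one with $r$ bounded derivatives in $\theta$, and that the density of the statistics has $\beta$ bounded derivatives, where $\beta\ge r-1$ if $L=K$. The minimax error is then of order
\[
N^{-\beta/(2\beta+d_R)},
\]
up to a logarithm at no more than one value of $R$. The effective dimension $d_R$ is given in (\ref{eq:d}) below. When $L>K$, for all but the first few $R$, it is
\[
d_R=L-K+\frac{K/r}{1+\rho+\dots+\rho^{R-1}},\qquad \rho=\frac{rL}{K}.
\]
Thus $L-K$ is a limit that no fixed number of iterations reaches, and reaching it takes $\log_\rho\log N+O(1)$ rounds. When $L=K$, about $\log_r(1+K/2)$ rounds give $d_R=0$, however large $N$ is. Section 2 constructs a sampler with this error, and Section 3 constructs simulators on which no algorithm does better. Section 4 gives the corresponding acceptance rate. It also shows that optimizing every seed equally and discarding poor fits at the end is inefficient when $L>K$ and $R\ge2$ is fixed.

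Several ingredients are borrowed. Integrating a kernel over $\theta$ for each seed, with the help of a surrogate, is done in \citet{ig}. Combining approximations of different accuracy is the multilevel method of \citet{hs} and \citet{giles}, which \citet{wbs} and \citet{jasra} apply to the ABC tolerance. Early abandonment of unpromising simulations is the idea of \citet{prangle}. Exponents that converge geometrically in the number of rounds are known for batched bandits \citep{prcs} and batched convex optimization \citep{dry}. Hiding information in layers that are uncovered one round at a time is a device of \citet{nem}, also used by \citet{dry}. Those bounds concern a single unknown problem. Here there is an unlimited supply of optimization problems, any of them may be dropped, and the hidden layers must not make the likelihood rough. We build the layers from random volume-preserving maps, which leave the likelihood exactly unchanged.

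\subsection{Preliminaries}

Let $|\cdot|$ be the maximum norm, $\Theta=[0,1]^K$ and $D=L-K$. The size of the data set is fixed. A simulator consists of a distribution $F_\varepsilon$ for the shocks and a measurable map $\psi(\theta,\varepsilon)\in\mathbb R^L$. The seeds $\varepsilon^1,\varepsilon^2,\dots$ are independent draws from $F_\varepsilon$. We write $\psi(\theta)$ when the seed is understood, and center the statistics so that $\hat\psi=0$.

The prior density $\pi$ is $C^\infty$ with compact support in $(0,1)^K$. The function of interest $\varphi$ is $C^\infty$ on $\mathbb R^K$ and has positive prior variance. Fix integers $r\ge2$ and $\beta\ge1$, with $\beta\ge r-1$ if $L=K$, and a constant $M\ge2$.

\paragraph{Assumption A:}
\begin{itemize}
\item[i] For every $\varepsilon$, the map $\psi(\cdot,\varepsilon)$ is $C^r$ on $\Theta$, its partial derivatives of orders $1,\dots,r$ are bounded by $M$, and $|\psi(\theta,\varepsilon)-\psi(\theta',\varepsilon)|\ge|\theta-\theta'|/M$.
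\item[ii] For every $\theta$, the vector $\psi(\theta,\varepsilon)$ has a $C^\beta$ density $p(\cdot|\theta)$ whose partial derivatives of orders $0,\dots,\beta$ are bounded by $M$.
\item[iii] $\int\pi(\theta)p(0|\theta)\,d\theta\ge1/M$.
\end{itemize}
Part i is a uniform version of the injectivity and Jacobian conditions under which \citet{fn} justify the RS. The target is the posterior mean
\[
\bar\varphi=\frac{I(\varphi\pi)}{I(\pi)},\qquad I(f)=\int f(\theta)p(0|\theta)\,d\theta .
\]

A \emph{call} is a pair $(\theta,b)$, and its answer is $\psi(\theta,\varepsilon^b)$. In each round, an algorithm submits a finite list of calls chosen from the answers of earlier rounds and its own random numbers. For example, one Gauss--Newton step with finite differences, applied to all seeds at once, is one round. The algorithm knows $\pi,\varphi,r,\beta$ and $M$, and only calls are counted. It does not see or alter the shocks, so methods that move in the space of shocks, such as that of \citet{gs}, are outside the model. Define
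\[
e(N,R)=\inf_{\text{algorithms}}\ \sup_{\text{simulators}}\ \big(\E(\widetilde\varphi-\bar\varphi)^2\big)^{1/2},
\]
where $\widetilde\varphi$ is the output. The supremum is over simulators satisfying Assumption A. The infimum is over algorithms that use at most $R$ rounds and, on each such simulator, at most $N$ calls on average.

Put $\rho=rL/K\ge2$, $s_0=0$ and $s_j=1+\rho s_{j-1}$, so that $s_j=1+\rho+\dots+\rho^{j-1}$. With
\[
\kappa_R=\frac{K}{r s_R},\qquad m=\min(\beta,r-1),
\]
the effective dimension is
\begin{equation}\label{eq:d}
d_R=\begin{cases}
D+\kappa_R+m(\kappa_R-2)_+ & \text{if } L>K,\\[2pt]
\big(r\kappa_R-2(r-1)\big)_+ & \text{if } L=K.
\end{cases}
\end{equation}
Note that $D\le d_R\le D+r\kappa_R\le L$. We call $R$ \emph{critical} if the expression inside $(\cdot)_+$ is exactly zero. At most one $R$ is critical. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $K,L,r,\beta,M,\pi,\varphi$. In particular, they do not depend on $N$ or $R$.

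\section{The Batched Sampler: An Upper Bound}

The sampler has two parts. The first locates, for one seed, the parameters at which the simulated statistics are near $\hat\psi$. The second combines searches of different precision.

Let $V(a)$ be the volume of $\{\theta\in\Theta:|\psi(\theta)|\le a\}$. This set has diameter at most $2Ma$ by A(i), and its expected volume is controlled by A(ii). Hence
\begin{equation}\label{eq:V}
V(a)\le Ca^K,\qquad \E V(a)\le Ca^L,\qquad \E V(a)^2\le Ca^{K+L}.
\end{equation}
For a dyadic number $h\in\{1,\frac12,\frac14,\dots\}$, divide $\Theta$ into closed cells of side $h$. On each cell, interpolate $\psi$ at a regular grid of $r^K$ nodes by a polynomial of degree at most $r-1$ in each variable, and call the result $P_h$. Interpolation reproduces the Taylor polynomial of degree $r-1$, and its norm does not depend on $h$. Therefore $|P_h-\psi|\le C_0h^r$ for a known constant $C_0$. Put $A=1+C_0$.

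\paragraph{The Search:} Given a seed and a dyadic $h$, let $t=h^{1/s_R}$. Round $2^{-j}t^{s_j}$ down to a dyadic number, and let $h_j$ be the larger of this number and $h$. Let $J\ge1$ be the first index with $h_J=h$.
\begin{itemize}
\item[i] Let $\mathcal L_1$ be the list of all cells of side $h_1$.
\item[ii] In round $j\le J$, call the simulator at the nodes of every cell in $\mathcal L_j$.
\item[iii] If $j<J$, divide the cells of $\mathcal L_j$ into cells of side $h_{j+1}$. Let $\mathcal L_{j+1}$ consist of those on which $|P_{h_j}|\le Ah+C_0h_j^r$ at some point.
\end{itemize}
A seed whose list becomes empty is abandoned.

\begin{lemma}\label{lem:search}
The search uses at most $R$ rounds, and $\mathcal L_J$ contains every cell of side $h$ that meets $\{|\psi|\le Ah\}$. The expected number of calls is at most $Ch^{-r\kappa_R}$ if $L>K$, and at most $CRh^{-r\kappa_R}$ if $L=K$.
\end{lemma}

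\begin{proof}
Since $t^{s_R}=h$, we have $J\le R$. The claim about $\mathcal L_J$ follows by induction from $|P_{h_j}-\psi|\le C_0h_j^r$.

The first list has at most $(4/t)^K$ cells. Throughout a cell of $\mathcal L_{j+1}$,
\[
|\psi|\le Ah+2C_0h_j^r+KMh_{j+1}\le C(h_j^r+h_{j+1}).
\]
Hence
\begin{equation}\label{eq:list}
\#\mathcal L_{j+1}\le h_{j+1}^{-K}\,V\big(C(h_j^r+h_{j+1})\big),
\end{equation}
and (\ref{eq:V}) gives $\E\,\#\mathcal L_{j+1}\le C(h_j^\rho/h_{j+1})^K+Ch_{j+1}^D$. For $j<J$ we have $h_j\le2^{-j}t^{s_j}$ and $h_{j+1}\ge2^{-j-2}t^{1+\rho s_j}$. As $\rho\ge2$, it follows that
\[
\E\,\#\mathcal L_{j+1}\le C2^{-jK}t^{-K}+C2^{-jD}.
\]
Sum over $j$ and note that $t^{-K}=h^{-r\kappa_R}\ge1$.
\end{proof}

Let $\Kk$ be a smooth kernel supported in $[-1,1]^L$, with integral one and vanishing moments of orders $1,\dots,\beta$. Write $\Kk_a(y)=a^{-L}\Kk(y/a)$. Take $\delta=2^{-rk}$ for an integer $k\ge1$. The set of meshes $\mathcal H$ and the bandwidth $a=a(h)$ used with mesh $h$ are
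\[
\begin{array}{lll}
L>K: & \mathcal H=\{\text{dyadic } h:\ \delta^{(m+1)/r}\le h\le\delta^{1/r}\}, & a(h)=\delta;\\[3pt]
L=K: & \mathcal H=\{\text{dyadic } h:\ \delta\le h\le1\}, & a(h)=h.
\end{array}
\]
In both cases $h^r\le a\le h$, and the finest mesh is $\delta^{(m+1)/r}$ with bandwidth $\delta$. For $f=\pi$ or $f=\varphi\pi$, define
\[
G_a=\int f(\theta)\Kk_a(\psi(\theta))\,d\theta,\qquad Y_h=\int f(\theta)\Kk_{a(h)}(P_h(\theta))\,d\theta .
\]
With $a=a(h)$, both integrands vanish outside $\{|\psi|\le Aa\}$. By Lemma \ref{lem:search}, the search therefore supplies everything needed to compute $Y_h$.

If $\beta>r-1$, the finest mesh is $\delta$ and we make one correction. In the last round of that search, we also call the simulator at a uniformly drawn point $U$ in each listed cell. We then use
\[
Y^*_\delta=Y_\delta+\sum_U\delta^Kf(U)\big[\Kk_\delta(\psi(U))-\Kk_\delta(P_\delta(U))\big]
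\]
in place of $Y_\delta$. Given the seed, its mean is $G_\delta$.

\paragraph{The Batched Sampler:} Let $\nu(h)=a(h)^{-D}\big(h^r/a(h)\big)^2$ and $\Lambda=\sum_{h\in\mathcal H}\big(\nu(h)h^{-r\kappa_R}\big)^{1/2}$.
\begin{itemize}
\item[i] For each $h\in\mathcal H$, take $B_h=\big\lceil\delta^{-2\beta}\Lambda\,(\nu(h)h^{r\kappa_R})^{1/2}\big\rceil$ new seeds.
\item[ii] For each of these seeds, compute $\Delta_h=Y_h-Y_{2h}$, or $\Delta_h=Y_h$ if $h$ is the coarsest mesh. Run all the searches side by side.
\item[iii] Let $\widetilde I(f)$ be the sum over $h$ of the sample means of $\Delta_h$.
\item[iv] Return $\widetilde\varphi=\widetilde I(\varphi\pi)/\max\{\widetilde I(\pi),1/M\}$.
\end{itemize}

\begin{proposition}\label{prop:upper}
For all $N\ge2$ and all non-critical $R\ge1$,
\[
e(N,R)\le CN^{-\beta/(2\beta+d_R)}.
\]
For a critical $R$, the bound holds with an additional factor $\log N$.
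\end{proposition}

\begin{proof}
The kernel $\Kk_a$ has Lipschitz constant at most $Ca^{-L-1}$, so $|Y_h-G_a|\le Ca^{-L-1}h^rV(Aa)$. By (\ref{eq:V}),
\begin{equation}\label{eq:interp}
\E|Y_h-G_{a(h)}|\le Ch^r/a(h),\qquad \E(Y_h-G_{a(h)})^2\le C\nu(h).
\end{equation}
Only cells meeting $\{|\psi|\le A\delta\}$ contribute to $Y^*_\delta-Y_\delta$, and their total volume is at most $V(C\delta)$. The same calculation gives $\E(Y_\delta^*-Y_\delta)^2\le C\nu(\delta)$.

We claim that $\E\Delta_h^2\le C\nu(h)$. At the coarsest mesh $\nu(h)=a^{-D}$, and the claim follows from $|Y_h|\le Ca^{-L}V(Aa)$. At the other meshes there are two cases.

\emph{Case $L>K$.} Both $Y_h$ and $Y_{2h}$ approximate $G_\delta$, so (\ref{eq:interp}) gives the claim.

\emph{Case $L=K$.} By A(i), $\psi$ is a $C^r$ diffeomorphism of the open cube onto its image, and its Jacobian satisfies $|\det\psi_\theta|\ge M^{-K}$. Define $g(\psi(\theta))=f(\theta)/|\det\psi_\theta(\theta)|$, with $g=0$ off the image. Since $f$ has compact support in the open cube, $g$ is $C^{r-1}$ on $\mathbb R^K$, with derivatives bounded by $C$. A change of variable and Taylor's formula give
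\[
G_a=\int g(y)\Kk_a(y)\,dy=g(0)+O(a^{r-1}).
\]
Hence $(G_h-G_{2h})^2\le Ch^{2(r-1)}=C\nu(h)$, and (\ref{eq:interp}) again gives the claim. For $f=\pi$, the number $g(0)$ is exactly the RS weight.

Next consider the bias. The means of the $\Delta_h$ telescope, and $|\E G_\delta-I(f)|\le C\delta^\beta$ by A(ii). If $\beta>r-1$, then $\E\widetilde I(f)=\E G_\delta$. Otherwise, (\ref{eq:interp}) at the finest mesh gives $|\E\widetilde I(f)-\E G_\delta|\le C\delta^m=C\delta^\beta$. The variance of $\widetilde I(f)$ is at most $C\sum_h\nu(h)/B_h\le C\delta^{2\beta}$. By A(iii),
\[
|\widetilde\varphi-\bar\varphi|\le M|\widetilde I(\varphi\pi)-I(\varphi\pi)|+M\sup_\Theta|\varphi|\cdot|\widetilde I(\pi)-I(\pi)|,
\]
so the root mean squared error is at most $C\delta^\beta$.

It remains to count calls. The number rounded up in $B_h$ is at least $\delta^{-2\beta}\nu(h)\ge\delta^{2m-2\beta-D}\ge1$, so rounding at most doubles it. By Lemma \ref{lem:search}, the expected number of calls is at most $C\delta^{-2\beta}\Lambda^2$. When $L=K$ there is a further factor $R$. It can be absorbed in $C$, because we need never use more rounds than the first non-critical $R$ with $d_R=0$.

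The quantity $\nu(h)h^{-r\kappa_R}$ is proportional to a power of $h$. Its values at the coarsest and finest meshes are
\begin{equation}\label{eq:ends}
\begin{array}{lll}
L>K: & \delta^{-D-\kappa_R} & \text{and}\quad\delta^{-D-\kappa_R-m(\kappa_R-2)};\\[3pt]
L=K: & 1 & \text{and}\quad\delta^{2(r-1)-r\kappa_R}.
\end{array}
\end{equation}
In each case the larger is $\delta^{-d_R}$. The exponent of $h$ is zero only for a critical $R$. It is bounded away from zero over the other $R$, since $\kappa_R\to0$. Summing a geometric series gives $\Lambda^2\le C\delta^{-d_R}$, with an extra factor $\log^2(1/\delta)$ if $R$ is critical.

Take the smallest $\delta=2^{-rk}$ for which the resulting bound on calls is at most $N$. If there is none, then $N\le C$ and the output $0$ suffices.
\end{proof}

\section{The Lower Bound}

We now build a simulator in which each seed carries one random sign, and only the signs are informative about the posterior. The sign can be read only in a small box around $\hat\psi$. Finding the parameters that lead to this box requires learning $R+1$ random shifts in succession. An algorithm with $R$ rounds must guess at least one of them, and guessing is expensive.

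Write $Q(a)=(-a,a)^L$. The shifts are made by the following standard construction.

\begin{lemma}\label{lem:shift}
Let $L\ge2$, $0<a\le1$ and $|\xi|\le a/8$. There is a volume-preserving diffeomorphism $\Phi_{a,\xi}$ of $\mathbb R^L$, jointly smooth in $\xi$ and its argument, with the following properties. It is the identity outside a compact subset of $Q(a)$, and $\Phi_{a,\xi}(z)=z+\xi$ on $Q(a/2)$. The partial derivatives of $\Phi_{a,\xi}(z)-z$ of order $k\le r$ are bounded by $C_1|\xi|a^{-k}$, where $C_1$ depends only on $L$ and $r$.
\end{lemma}

\begin{proof}
Let $\chi$ be smooth, compactly supported in $Q(1)$, and equal to one on $Q(3/4)$. Consider the vector field with components
\[
\frac1{L-1}\sum_{k=1}^L\frac{\partial}{\partial z_k}\big[\chi(z)(\xi_iz_k-\xi_kz_i)\big],\qquad i=1,\dots,L.
\]
It has divergence zero by antisymmetry, and it equals $\xi$ on $Q(3/4)$. Let $\Phi_{1,\xi}$ be its flow at time one. This map is smooth in $(z,\xi)$ and is the identity when $\xi=0$. Compactness and the mean value theorem in $\xi$ give the derivative bounds. For general $a$, put $\Phi_{a,\xi}(z)=a\Phi_{1,\xi/a}(z/a)$.
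\end{proof}

\paragraph{Example 1: Nested Shifts.}
Take $h$ and $\delta$ with $0<h^r\le\delta\le h\le1$. We require $h=\delta$ if $L=K$, and $h=1$ if $L=1$. Put $\sigma=h^r/\delta\le1$, and take $\omega\in[0,\frac12]$ with $\sigma\omega\le\delta^\beta$.

Let $t=h^{1/s_R}$. If $t\le1/8$, put $J=R$ and $h_j=t^{s_j}$ for $0\le j\le R$. Otherwise put $J=1$ and $h_1=h$. In both cases $h_J=h$, and $h_{j+1}\le h_j/8$ for $1\le j<J$.

Fix a smooth, compactly supported product density $q$ on $\mathbb R^L$ that equals a constant $p_0>0$ on $Q(2)$. Fix a smooth function $\gamma$, compactly supported in $Q(1)$, with $\partial_L\gamma(0)=1$. Let $\alpha\le1/8$ be a small positive constant. The seed $\varepsilon=(\xi_0,\dots,\xi_{J-1},\tau)$ has independent components:
\begin{itemize}
\item[i] $\xi_0$ has density $q$;
\item[ii] $\xi_j$ is uniform on $Q(\alpha h_j^r)$ for $1\le j<J$;
\item[iii] $\tau=\pm1$ has mean $\omega$.
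\end{itemize}
Write $y=(u,v)\in\mathbb R^K\times\mathbb R^D$, let $\mathbf e_L$ be the last unit vector, and set
\[
\Gamma_{\theta,\tau}(y)=y+\tau\alpha h^r\varphi(\theta)\,\gamma(u/h,v/\delta)\,\mathbf e_L .
\]
The Jacobian determinant of this map is $1+\tau\alpha\sigma\varphi(\theta)(\partial_L\gamma)(u/h,v/\delta)$, which lies in $[\frac12,\frac32]$ for small $\alpha$. The map changes only the last coordinate and is increasing in it, so it is a diffeomorphism. It is the identity outside a fixed compact subset of $Q^*=(-h,h)^K\times(-\delta,\delta)^D$. The simulator is
\[
Z_0(\theta)=(\theta,0)+\xi_0,\qquad Z_j=\Phi_{h_j,\xi_j}(Z_{j-1})\quad(1\le j<J),\qquad \psi(\theta,\varepsilon)=\Gamma_{\theta,\tau}^{-1}(Z_{J-1}(\theta)).
\]

To describe its answers, put $W_j(\theta)=(\theta,0)+\xi_0+\dots+\xi_j$. The \emph{depth} $\lambda$ of a call is the largest $j\in\{1,\dots,J\}$ with $W_{j-1}(\theta)\in Q(h_j)$, or $0$ if there is none.

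\begin{lemma}\label{lem:class}
For $0\le j<J$, a call has depth at least $j+1$ if and only if $W_j(\theta)\in Q(h_{j+1})$. In a neighborhood of a point $\theta$ of depth $\lambda$,
\begin{equation}\label{eq:local}
\psi=\begin{cases}
W_0&\text{if }\lambda=0,\\
\Phi_{h_\lambda,\xi_\lambda}(W_{\lambda-1})&\text{if }1\le\lambda<J,\\
\Gamma^{-1}_{\theta,\tau}(W_{J-1})&\text{if }\lambda=J,
\end{cases}
\end{equation}
and $\psi(\theta)\notin Q(h)$ if $\lambda<J$. There are constants $\alpha$ and $M_0$, depending only on $K,L,r,\beta,\varphi$, for which Example 1 satisfies Assumption A whenever $M\ge M_0$. Its posterior mean $\bar\varphi_\omega$ satisfies $\bar\varphi_\omega-\bar\varphi_0\ge c\sigma\omega$.
\end{lemma}

\begin{proof}
\emph{Local form.} For $1\le j<J$, if $z\in Q(h_{j+1})$ then $z-\xi_j\in Q(h_j/4)$, and $\Phi_{h_j,\xi_j}$ maps $z-\xi_j$ to $z$. Taking $z=W_j$ shows that the conditions defining depth are nested. It also shows, by induction, that $Z_j=W_j$ near $\theta$ for all $j<\lambda$.

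Suppose that $1\le\lambda<J$ and $Z_\lambda(\theta)\in Q(h_{\lambda+1})$. Injectivity of $\Phi_{h_\lambda,\xi_\lambda}$ then gives $W_{\lambda-1}=Z_\lambda-\xi_\lambda$. Thus $W_\lambda\in Q(h_{\lambda+1})$, contrary to the definition of $\lambda$. So $Z_\lambda(\theta)\notin Q(h_{\lambda+1})$ whenever $\lambda<J$, the case $\lambda=0$ being immediate. All later maps are the identity near this point, which proves (\ref{eq:local}) and the claim after it.

\emph{Assumption A(i).} The map $\psi$ is smooth in $\theta$. We show that the derivatives of $\psi(\theta)-(\theta,0)$ of orders $1\le k\le r$ are $O(\alpha)$, uniformly in $h,\delta,R$ and the seed. They vanish in the first case of (\ref{eq:local}). In the second case they are at most $C_1\alpha h_\lambda^{r-k}$.

For the third case, let $x=X(\mu,w)$ be the unique solution of $x+\mu\gamma(w+x\mathbf e_L)=0$, for $\mu$ in a small fixed interval around zero. By the implicit function theorem $X$ is smooth. It vanishes when $\mu=0$ or $w\notin Q(1)$. So $X=\mu\widetilde X$, where $\widetilde X$ and its derivatives are bounded. Writing $W_{J-1}(\theta)=(u,v)$, we have
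\[
\psi=W_{J-1}+\delta\mu\widetilde X(\mu,w)\,\mathbf e_L,\qquad \mu=\tau\alpha\sigma\varphi(\theta),\qquad w=(u/h,v/\delta).
\]
Here $u-\theta$ and $v$ do not depend on $\theta$. The $k$th derivatives of the last term are therefore $O(\delta\alpha\sigma h^{-k})=O(\alpha h^{r-k})$.

For small $\alpha$, all these derivatives are at most $1/(2K)$. Then $\psi(\theta)-(\theta,0)$ is $\frac12$-Lipschitz on the convex set $\Theta$, and A(i) holds for $M\ge2$.

\emph{The likelihood.} The density $q(y-(\theta,0))$ of $Z_0(\theta)$ is constant on $Q(1)$. Each $\Phi_{h_j,\xi_j}$ is independent of $Z_{j-1}(\theta)$, preserves volume, and moves only points of $Q(1)$. Hence $Z_{J-1}(\theta)$ has the same density as $Z_0(\theta)$. Changing variables by $\Gamma_{\theta,\tau}$ and averaging over $\tau$,
\[
p(y|\theta)=q(y-(\theta,0))+p_0\alpha\sigma\omega\,\varphi(\theta)\,(\partial_L\gamma)(u/h,v/\delta).
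\]
Since $\sigma\omega\le\delta^\beta$ and $h\ge\delta$, A(ii) holds for large $M$. Also $p(0|\theta)=p_0(1+\alpha\sigma\omega\varphi(\theta))\ge p_0/2$, which gives A(iii). Finally,
\[
\bar\varphi_\omega-\bar\varphi_0=\frac{\alpha\sigma\omega\operatorname{Var}_\pi(\varphi)}{1+\alpha\sigma\omega\E_\pi\varphi}\ge c\sigma\omega.\qedhere
\]
\end{proof}

Call a seed \emph{relevant} if the last $D$ coordinates of $\xi_0+\dots+\xi_{J-1}$ lie in $(-\delta,\delta)^D$. When $D=0$, every seed is relevant. Call a seed \emph{exposed} once it is relevant and has received a call of depth $J$. By (\ref{eq:local}), the answers for a seed do not involve its sign until it is exposed. The next lemma is where the limit on rounds enters.

\begin{lemma}\label{lem:exposed}
If an algorithm uses at most $R$ rounds and at most $N$ calls on average on Example 1, the expected number of exposed seeds is at most $CN\delta^Dh^{r\kappa_R}$.
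\end{lemma}

\begin{proof}
Recall that $h^{r\kappa_R}=t^K$. A seed that has not yet been used is relevant with conditional probability at most $C\delta^D$. At most $N$ seeds are used on average, which settles the case $t>1/8$.

Now let $J=R$, and write $\xi_J=\tau$. The \emph{state} of a seed is the greatest depth of the calls it has received, or $-1$ if it is unused. After each round, uncover $\xi_0,\dots,\xi_\ell$ for each seed in state $\ell$. Let $\mathcal F_k$ be generated by the algorithm's random numbers and everything uncovered in the first $k$ rounds. By Lemma \ref{lem:class}, $\mathcal F_k$ determines all answers so far, and hence the calls of round $k+1$.

Whether a given call has depth at least $j+1$ is decided by $\xi_0,\dots,\xi_j$. The variables can therefore be uncovered one at a time, with each decision to uncover another depending only on those already seen. It follows that, given $\mathcal F_k$, the covered variables are independent and have their original distributions.

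Say that a call \emph{jumps} if its depth exceeds by at least two the state of its seed at the start of the round. The state of an exposed seed has risen from $-1$ to $R$ in at most $R$ rounds. Every exposed seed is therefore relevant and has received a call that jumps.

Consider a call in round $k$ to a seed in state $j-2$, where $1\le j\le R$. No other call can jump. Condition on $\mathcal F_{k-1}$ and on this seed's $\xi_j,\dots,\xi_{R-1}$. The variable $\xi_{j-1}$ is still covered, and its density is at most $Ch_{j-1}^{-rL}$. A jump requires $W_{j-1}(\theta)\in Q(h_j)$, which confines the first $K$ coordinates of $\xi_{j-1}$ to a cube of side $2h_j$. Relevance confines its last $D$ coordinates to a cube of side $2\delta$. The probability of both is at most
\[
Ch_{j-1}^{-rL}h_j^K\delta^D=C\delta^Dt^{K(s_j-\rho s_{j-1})}=C\delta^Dt^K .
\]
Sum over the calls and take expectations.
\end{proof}

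\begin{proposition}\label{prop:lower}
Let $M\ge M_0$. For all $N\ge2$ and $R\ge1$,
\[
e(N,R)\ge cN^{-\beta/(2\beta+d_R)}.
\]
This remains true if each call also returns the derivatives of $\psi$ in $\theta$ of every order.
\end{proposition}

\begin{proof}
Let $\eta\le\min(\delta^\beta,\sigma/2)$, and compare Example 1 with $\omega=0$ and with $\omega=\eta/\sigma$. The two targets differ by at least $c\eta$.

Condition on the algorithm's random numbers and on $\xi_0,\dots,\xi_{J-1}$ for every seed. Their distribution does not depend on $\omega$. The run is then a function of the signs of the exposed seeds, read in order of exposure with ties broken by label. The decision to read another sign depends only on the signs already read. Since (\ref{eq:local}) holds in a neighborhood of $\theta$, this description and the proof of Lemma \ref{lem:exposed} remain valid when derivatives are returned.

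The Kullback--Leibler divergence of a fair sign from a sign with mean $\omega$ is $-\frac12\log(1-\omega^2)\le\omega^2$. By the chain rule, and Lemma \ref{lem:exposed} applied with fair signs, the divergence between the two distributions of the output is at most
\begin{equation}\label{eq:kl}
\frac{CN\eta^2}{\delta^{-D}\sigma^2h^{-r\kappa_R}} .
\end{equation}
If this is at most $\frac12$, Pinsker's inequality bounds their total variation distance by $\frac12$. Under one of the two simulators, the output then misses its target by at least half the gap with probability at least $\frac14$. This is the two-point argument \citep[Chapter 2]{tsy}, and it gives $e(N,R)\ge c\eta$.

Suppose that $d_R>0$, which implies $L\ge2$. Take $\delta=N^{-1/(2\beta+d_R)}$. Take $h=\delta^{1/r}$ if $L>K$ and $\kappa_R\le2$, and $h=\delta^{(m+1)/r}$ otherwise. These choices meet the requirements of Example 1, and $\sigma\ge\delta^m\ge\delta^\beta$. As in (\ref{eq:ends}), the denominator of (\ref{eq:kl}) equals $\delta^{-d_R}$. So $\eta=c'\delta^\beta$ satisfies all the conditions for a small constant $c'$.

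If $d_R=0$, take $h=\delta=1$ and $\eta=c'N^{-1/2}$.
\end{proof}

Because the constants in Propositions \ref{prop:upper} and \ref{prop:lower} do not depend on $R$, the number of rounds may grow with $N$.

\begin{corollary}
Let $M\ge M_0$.
\begin{itemize}
\item[i] If $L=K$, then $e(N,R)$ is of order $N^{-1/2}$ when $r^R>1+K/2$. It is larger by a power of $N$ when $r^R<1+K/2$.
\item[ii] If $L>K$, then $e(N,R)\ge cN^{-\beta/(2\beta+L-K)}$ for every $R$. A sequence $R_N$ satisfies $e(N,R_N)=O(N^{-\beta/(2\beta+L-K)})$ if and only if
\[
R_N\ge\frac{\log\log N}{\log(rL/K)}-O(1).
\]
\end{itemize}
\end{corollary}

\begin{proof}
If $L=K$, then $r\kappa_R=K(r-1)/(r^R-1)$, and comparing this with $2(r-1)$ gives part i. If $L>K$, then $\kappa_R\le d_R-D\le r\kappa_R$, and $\kappa_R$ is of order $\rho^{-R}$. The ratio of $N^{-\beta/(2\beta+d_R)}$ to $N^{-\beta/(2\beta+D)}$ therefore lies between $\exp(c\rho^{-R}\log N)$ and $\exp(C\rho^{-R}\log N)$. It is bounded exactly when $\rho^{-R_N}\log N$ is bounded, and in that case $R_N$ is non-critical for large $N$.
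\end{proof}

\paragraph{Example 2: Effective Dimensions.}
Table \ref{tab:d} evaluates (\ref{eq:d}) for $r=\beta=2$. The last two rows borrow the values of $K$ and $L$ from the ARMA and savings examples of \citet{fn}. We do not claim that those models satisfy Assumption A. Adding statistics raises the limit $L-K$, but it also speeds up the approach to that limit, because poor seeds are recognized sooner.

\begin{table}[ht]
\centering
\caption{The effective dimension $d_R$ when $r=\beta=2$}\label{tab:d}
\medskip
\begin{tabular}{cc|c|cccc|c}
$K$ & $L$ & ABC & $R=1$ & $R=2$ & $R=3$ & $R=4$ & $R\to\infty$\\ \hline
3 & 3 & 3 & 1 & 0 & 0 & 0 & 0\\
20 & 20 & 20 & 18 & 4.667 & 0.857 & 0 & 0\\
3 & 5 & 5 & 3.5 & 2.346 & 2.097 & 2.029 & 2\\
3 & 10 & 10 & 8.5 & 7.196 & 7.029 & 7.004 & 7\\ \hline
\end{tabular}
\end{table}

\section{Acceptance Rate and Early Discarding}

Likelihood-free samplers are often compared by the number of accepted draws per simulation. Say that a call is \emph{accepted} if $|\psi(\theta,\varepsilon^b)|\le\delta$. We count each seed at most once, since otherwise an accepted call could simply be repeated. The next result shows that the best acceptance rate that can be guaranteed with $R$ rounds is of order
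\[
\delta^{\,L-K+K/(1+\rho+\dots+\rho^{R-1})}.
\]
This is the ABC rate $\delta^L$ when $R=1$, and the exponent decreases to $L-K$ as $R$ grows.

\begin{proposition}\label{prop:accept}
Let $L\ge2$ and $M\ge M_0$, and fix $R$. For all sufficiently small dyadic $\delta$, the following hold with constants that may depend on $R$.
\begin{itemize}
\item[i] There is an $R$-round procedure that, under Assumption A, uses one seed and at most $C\delta^{-K/s_R}$ calls on average, and returns an accepted $\theta$ with probability at least $c\delta^{L-K}$. The returned draw has exactly the ABC density, proportional to $\pi(\theta)\mathbb P(|\psi(\theta,\varepsilon)|\le\delta)$.
\item[ii] There is a simulator satisfying Assumption A on which every $R$-round algorithm with $N$ calls on average obtains accepted calls from at most $CN\delta^{L-K+K/s_R}$ seeds on average.
\end{itemize}
\end{proposition}

\begin{proof}
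For part i, run the search with $h=\delta$, but in its last round call one uniformly drawn point in each listed cell. The set $\{|\psi|\le\delta\}$ has diameter at most $2M\delta$, so at most $n_0=(2M+2)^K$ of these points are accepted. Return at most one accepted point, choosing $\theta$ with probability $\pi(\theta)/(n_0\sup\pi)$. The output has sub-probability density
\[
\frac{\delta^{-K}\pi(\theta)\,\mathbb P(|\psi(\theta,\varepsilon)|\le\delta)}{n_0\sup\pi}.
\]
By A(ii) and A(iii), its integral is at least $c\delta^{L-K}$ for small $\delta$. Lemma \ref{lem:search} bounds the number of calls.

For part ii, use Example 1 with $\omega=0$ and with both of its scales equal to $2\delta$. By Lemma \ref{lem:class}, an accepted call has depth $J$. Then $W_{J-1}(\theta)\in Q(2\delta)$, so its seed is exposed. Apply Lemma \ref{lem:exposed}.
\end{proof}

The growth factor $\rho=r\cdot(L/K)$ has two sources. Interpolation raises the precision of the search to the power $r$ in each round. The factor $L/K$ arises because calls saved on abandoned seeds are spent on the survivors.

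To see that this second step cannot be dispensed with, call an algorithm \emph{pre-allotted} if it fixes numbers $n_b$ with $\sum_bn_b\le N$ in advance and makes at most $n_b$ calls with seed $b$. An RS that gives every seed the same number of function evaluations, and discards the poor fits at the end, is pre-allotted.

\begin{proposition}\label{prop:allot}
Let $M\ge M_0$ and fix $R$. For the minimax error over pre-allotted algorithms, Propositions \ref{prop:upper} and \ref{prop:lower} hold with $\rho$ replaced by $r$ in the definitions of $s_R$, $\kappa_R$, $d_R$ and critical $R$. The constants may depend on $R$. In particular, if $L>K$ and $R\ge2$, this error exceeds $e(N,R)$ by a power of $N$.
\end{proposition}

\begin{proof}
Use $s_j=1+r+\dots+r^{j-1}$ in the search and in Example 1. It suffices to reprove Lemmas \ref{lem:search} and \ref{lem:exposed}, which are the only places where the value $rL/K$ was used.

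In (\ref{eq:list}), use the sure bound $V(a)\le Ca^K$. This gives $\#\mathcal L_{j+1}\le C(h_j^r/h_{j+1})^K+C\le Ct^{-K}$ for every seed. Each search can therefore be allotted $CRh^{-r\kappa_R}$ calls in advance.

For Lemma \ref{lem:exposed}, the case $t>1/8$ is unchanged. Otherwise, uncover at the outset the last $D$ coordinates of all the shifts, which determine the relevant seeds. Since the $n_b$ are fixed, the relevant seeds receive at most $CN\delta^D$ calls on average. Each shift has a product density, so the first $K$ coordinates of a covered shift $\xi_{j-1}$ still have conditional density at most $Ch_{j-1}^{-rK}$. A call therefore jumps with conditional probability at most $Ch_j^Kh_{j-1}^{-rK}=Ct^K$. Summing over the calls to relevant seeds gives the lemma.

Finally, if $L>K$ and $R\ge2$, replacing $rL/K$ by $r$ strictly increases $\kappa_R$, and hence $d_R$.
\end{proof}

With $K=3$, $L=10$, $r=\beta=2$ and three rounds, the effective dimension exceeds $L-K$ by $0.214$ for the best pre-allotted algorithm and by $0.029$ for the batched sampler.

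\section{Conclusion}

This paper finds the worst-case value of each round of optimization in likelihood-free posterior computation, for smooth and uniformly one-to-one simulators. Under exact identification, a number of rounds logarithmic in $K$ gives the root-$N$ rate. Under over-identification, the dimension $L-K$ put forward for the reverse sampler cannot be improved, and attaining it takes $\log\log N/\log(rL/K)+O(1)$ rounds. For a fixed number of rounds greater than one, the best rate then requires moving effort away from poor seeds before their optimization is finished.

The results count simulator calls only, and they hold $K$, $L$ and the sample size fixed. The batched sampler uses grids, so its constants are exponential in $K$. It identifies the attainable rate and is not meant for use with many parameters. A factor $\log N$ remains between our bounds at a critical $R$.

\begin{thebibliography}{99}

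\bibitem[Barber et~al.(2015)]{bvw}
Barber, S., Voss, J. and Webster, M. (2015). The rate of convergence for approximate Bayesian computation. \emph{Electronic Journal of Statistics} 9, 80--105.

\bibitem[Duchi et~al.(2018)]{dry}
Duchi, J., Ruan, F. and Yun, C. (2018). Minimax bounds on stochastic batched convex optimization. \emph{Proceedings of the 31st Conference on Learning Theory}.

\bibitem[Forneron and Ng(2016)]{fn}
Forneron, J.-J. and Ng, S. (2016). A likelihood-free reverse sampler of the posterior distribution. \emph{Advances in Econometrics} 36, 389--415. arXiv:1506.04017.

\bibitem[Giles(2008)]{giles}
Giles, M.~B. (2008). Multilevel Monte Carlo path simulation. \emph{Operations Research} 56, 607--617.

\bibitem[Gkolemis et~al.(2025)]{gdg}
Gkolemis, V., Diou, C. and Gutmann, M.~U. (2025). Fast and robust simulation-based inference with optimization Monte Carlo. arXiv:2511.13394.

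\bibitem[Graham and Storkey(2017)]{gs}
Graham, M.~M. and Storkey, A.~J. (2017). Asymptotically exact inference in differentiable generative models. \emph{Electronic Journal of Statistics} 11, 5105--5164.

\bibitem[Heinrich and Sindambiwe(1999)]{hs}
Heinrich, S. and Sindambiwe, E. (1999). Monte Carlo complexity of parametric integration. \emph{Journal of Complexity} 15, 317--341.

\bibitem[Ikonomov and Gutmann(2020)]{ig}
Ikonomov, B. and Gutmann, M.~U. (2020). Robust optimisation Monte Carlo. \emph{Proceedings of AISTATS}. arXiv:1904.00670.

\bibitem[Jasra et~al.(2019)]{jasra}
Jasra, A., Jo, S., Nott, D., Shoemaker, C. and Tempone, R. (2019). Multilevel Monte Carlo in approximate Bayesian computation. \emph{Stochastic Analysis and Applications} 37, 346--360.

\bibitem[Meeds and Welling(2015)]{mw}
Meeds, E. and Welling, M. (2015). Optimization Monte Carlo: efficient and embarrassingly parallel likelihood-free inference. \emph{Advances in Neural Information Processing Systems} 28.

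\bibitem[Nemirovski(1994)]{nem}
Nemirovski, A. (1994). On parallel complexity of nonsmooth convex optimization. \emph{Journal of Complexity} 10, 451--463.

\bibitem[Perchet et~al.(2016)]{prcs}
Perchet, V., Rigollet, P., Chassang, S. and Snowberg, E. (2016). Batched bandit problems. \emph{Annals of Statistics} 44, 660--681.

\bibitem[Prangle(2016)]{prangle}
Prangle, D. (2016). Lazy ABC. \emph{Statistics and Computing} 26, 171--185.

\bibitem[Tsybakov(2009)]{tsy}
Tsybakov, A.~B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

\bibitem[Warne et~al.(2018)]{wbs}
Warne, D.~J., Baker, R.~E. and Simpson, M.~J. (2018). Multilevel rejection sampling for approximate Bayesian computation. \emph{Computational Statistics and Data Analysis} 124, 71--86.

\end{thebibliography}
\end{document}
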